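# The Cost of Game Redesign with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In game redesign, a designer alters the losses of $M$ no-regret players to make them play a target profile, and pays the $p$-norm of each realized change. For an interior target and regret $R$, the best known cost is $O(M^{1+1/p}R)$. We ask what the right dependence on $M$ is. The worst-case optimal cost is $(M\lambda^*+o(1))R$, where $\lambda^*$ is the root of an explicit equation and

$$M\lambda^*\sim p\,M^{1+1/p}/\ln M .$$

A time-invariant design achieves this cost, and no adaptive or randomized designer beats it in a weakest-link game. The exact constant is for players constrained only by their regret. Independent bandit learners force the same cost up to an absolute constant. We also determine the optimal leading constant for every individual game with an interior target and no ties, the trade-off between cost and off-target play, and the dependence on $M$ for boundary targets.

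**Keywords:** game redesign, no-regret learning, many players, lower bounds

## 1 Introduction

Suppose that each of $M$ players chooses whether to work on a joint project. Working costs $1$, and a refund $\rho$ is paid only if everyone works. A designer wants all of them to work. It may rewrite their losses, but only within the original range $[0,1]$.

Fining shirkers is not enough. Once two players shirk, even the largest fine leaves each of them indifferent, so they can continue forever without regret. The designer must also promise a subsidy to those who work when someone else shirks. But then a single shirker triggers $M-1$ subsidies.

Ma, Wu and Zhu [5] introduced game redesign. Their interior design costs $O(M^{1+1/p}R/\rho)$ when each player has regret $R$. For $p=1$ this is quadratic in the number of players, although the total regret is only $MR$. We ask how much of this excess is necessary. The answer is all of it except a logarithm.

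- **Worst case.** The optimal cost is of order $M^{1+1/p}R/\ln(1+\rho M^{1/p})$. We find the exact constant for all $M,p,\rho$ (Theorems 3, 5 and 6).
- **Individual games.** The optimal constant for a given game is the value of a finite program. Adaptivity and randomization do not improve it (Theorem 5).
- **Trade-off.** Dividing the cost by $x$ multiplies the number of off-target rounds by $e^{\Theta(x)}$ (Theorems 3 and 9).
- **Boundary targets.** The factor $M^{1+1/p}$ in the boundary bound of [5] can be replaced by its square root, which is optimal (Theorem 11).

The following heuristic explains the logarithm for $p=1$. Let each player shirk independently with probability $x/M$. The designer has two ways to make them regret it.

1. A fine creates regret only for a lone shirker, and a shirker is alone with probability about $e^{-x}$. One unit of regret then costs about $e^x/\rho$.
2. A subsidy goes to about $M$ workers and creates regret for about $x$ shirkers. One unit of regret then costs about $M/x$.

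The cheaper of the two prices is largest near $x=\ln M$.

The closest earlier results are the upper bound of [5] and its Markov-game counterpart by Liu and Lai [4], which is also quadratic in $M$. Ma and Zhou [6] prove a lower bound of order $R$ for one learner. Zhang et al. [10] steer learners with nonnegative payments and show that a bounded total budget can be insufficient. Wu et al. [9] obtain costs exponential in $M$ for the different problem of poisoning an offline dataset. We know of no earlier lower bound for online redesign that is superlinear in $M$. The use of promises that are rarely paid goes back to Monderer and Tennenholtz [7].

## 2 The Redesign Problem with Many Players

We use the model of [5], with the loss range rescaled to $[0,1]$. Player $i$ has a finite set $\mathcal A_i$ of at least two actions. A *game* is a map $\ell:\prod_i\mathcal A_i\to[0,1]^M$. The original game is $\ell^o$ and the target profile is $a^\dagger$. Fix $1\le p<\infty$, and write

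$$m=M^{1/p}.$$

> **Protocol.** In each round $t=1,\dots,T$:
> 1. The designer commits to a game $\ell^t$, which may be random and may depend on past play.
> 2. The players choose a profile $a^t$, and player $i$ receives the loss $\ell_i^t(a^t)$.
> 3. The designer pays $\|\ell^t(a^t)-\ell^o(a^t)\|_p$.

Let $C^T$ be the total payment and $D^T$ the number of rounds with $a^t\ne a^\dagger$. The target has *margin* $\rho\in(0,\frac12]$ if $\ell_i^o(a^\dagger)\le1-\rho$ for all $i$. This includes the interior targets of [5], whose losses lie in $[\rho,1-\rho]$.

For a game $\ell$ that is clear from context, put

$$c(a)=\|\ell(a)-\ell^o(a)\|_p,\qquad r_{i,b}(a)=\ell_i(a)-\ell_i(b,a_{-i}),\qquad g_i=r_{i,a_i^\dagger}.$$

Player $i$ *deviates* at $a$ if $a_i\neq a_i^\dagger$. If she does not deviate, then $g_i(a)=0$.

**Definition 1 (Weakest-link game).** Each player has actions $0$ and $1$, and the target is all zeros. Identify a profile with its set $S$ of deviators. The losses are

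$$\ell_i^o(S)=\begin{cases}0&i\in S,\\ 1-\rho&S=\emptyset,\\ 1&\text{otherwise.}\end{cases}$$

## 3 Assumptions on the Players: Two Classes of Learners

The regret of player $i$ is $R_i^T=\max_b\sum_t\big(\ell_i^t(a^t)-\ell_i^t(b,a_{-i}^t)\big)$.

**Definition 2.** The players are *$R$-admissible* against a designer if $\mathbf E R_i^T\le R$ for all $i$ in that interaction. They are *$R$-bandit learners* if each uses independent private randomness, sees only her own realized losses, and has expected regret at most $R$ against every adaptive adversary.

Admissibility is the only property of the players used in the proofs of [5]. Admissible players may see $\ell^t$ and coordinate, as in the lower bound of [10, Proposition 3.2]. Bandit learners are always admissible.

All our upper bounds hold for admissible players. The lower bound with the exact constant uses admissible players, and the other lower bounds use bandit learners. The designer may know $T$ and $R$, but not the players' algorithms.

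## 4 Redesign Algorithms and Their Optimality

### 4.1 Algorithm: Graded Design

Define the decreasing function

$$\Phi(\lambda)=\sum_{s=1}^M\binom Ms\frac{s}{(s!)^{p-1}}\,\lambda^{-ps},$$

and let $\lambda^*$ be the unique positive solution of

$$\Phi(\lambda^*)=M\rho^p. \tag{1}$$

For $p=1$, equation (1) reads $\rho\lambda^*=(1+1/\lambda^*)^{M-1}$.

**Lemma 1.** We have $1/\rho\le\lambda^*\le 1/\rho+m$ and

$$\frac{m}{6\ln(1+\rho m)}\le\lambda^*\le\frac{2m}{\ln(1+\rho m)}.$$

For fixed $p$ and $\rho$, we have $\lambda^*\sim pM^{1/p}/\ln M$ as $M\to\infty$.

All lemmas are proved in the appendix.

The design gives deviators the largest loss, as in [6], and lowers other losses only when needed, as in the thresholding of [5]. The new element is that the dominance gap shrinks as more players deviate. At each level, the regret of the deviators pays for their own fines and for the subsidies that deter one more deviator.

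> **Algorithm 1 (Graded Design).**
> **Input:** $\ell^o$, $a^\dagger$, $\rho$, and a number $\lambda\ge\lambda^*$.
> 1. Set $u_{M+1}=0$. For $s=M,\dots,1$, set
> $$u_s=\frac{\big(s+(M-s)u_{s+1}^p\big)^{1/p}}{\lambda s}.$$
> 2. Set $\beta=\rho/u_1$ and $w_s=\beta u_s$.
> 3. Let $s(a)$ be the number of deviators at $a$. In every round, use the game
> $$\ell_i(a)=\begin{cases}1&a_i\ne a_i^\dagger,\\ \min\{\ell_i^o(a),\,1-w_{s(a)+1}\}&a_i=a_i^\dagger.\end{cases}$$

**Lemma 2.** For every original game, Algorithm 1 satisfies the following.

1. $\rho=w_1\ge\dots\ge w_M>0$, so all losses lie in $[0,1]$.
2. Every deviator at $a$ has $g_i(a)\ge w_{s(a)}$, so the target actions are strictly dominant.
3. $c(a^\dagger)\le\rho m$, and $c(a^\dagger)=0$ if the target has margin $\rho$.
4. $\lambda\sum_i g_i(a)\ge\max\{c(a),\beta\}$ for all $a\ne a^\dagger$, and $\beta\ge\max\{1,\rho\lambda e^{-m/\lambda}\}$.

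**Theorem 3.** Suppose the target has margin $\rho$. Against $R$-admissible players, Algorithm 1 achieves

$$\mathbf E C^T\le\lambda MR,\qquad \mathbf E D^T\le\min\{\lambda,\ e^{m/\lambda}/\rho\}\,MR .$$

*Proof.* Sum Lemma 2 over the rounds. On every play,

$$\max\{C^T,\beta D^T\}\le\lambda\sum_i\sum_t g_i(a^t)\le\lambda\sum_iR_i^T .$$

Take expectations and use the lower bound on $\beta$. ∎

The algorithm uses neither $T$ nor $R$. Its cost bound is smallest at $\lambda=\lambda^*$.

### 4.2 The Optimal Cost of a Given Game

**Definition 3.** Prices $\lambda_1,\dots,\lambda_M\ge0$ are *sufficient* if some game $\ell$ with $\ell(a^\dagger)=\ell^o(a^\dagger)$ satisfies

$$c(a)<\sum_i\lambda_ig_i(a)\qquad\text{for all }a\ne a^\dagger. \tag{2}$$

Let $\kappa$ be the infimum of $\sum_i\lambda_i$ over sufficient prices.

With zero on the left, (2) is the criterion of Sandomirskiy and Wincelberg [8, Theorem 4.1] for $a^\dagger$ to be the unique coarse correlated equilibrium. If the target has margin $\rho$, Lemma 2 shows that any common price above $\lambda^*$ is sufficient. Hence $\kappa\le M\lambda^*$.

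The target has *no ties* if $\ell_i^o(b,a_{-i}^\dagger)\neq\ell_i^o(a^\dagger)$ for all $i$ and all $b\ne a_i^\dagger$. The next lemma says that, at total price below $\kappa$, the players can always make the designer pay at least the price of their regret.

**Lemma 4.** Suppose the target has no ties and $0<k<\kappa$. There is $\theta>0$ with the following property. For every game $\ell$ and all positive weights $\nu_{i,b}$ with sum $k$, some distribution $\mu$ over profiles satisfies

$$\mathbf E_\mu c\ge\sum_{i,b}\nu_{i,b}\,\mathbf E_\mu r_{i,b},\qquad \mathbf E_\mu c+\mu(a\ne a^\dagger)\ge\theta. \tag{3}$$

In this subsection, let $R=BT^\alpha$ with $B>0$ and $\frac12\le\alpha<1$. The game is fixed and $T\to\infty$. A designer, specified for each $T$, is *successful* if $\mathbf ED^T=o(T)$ whenever the players are $O(T^\alpha)$-admissible.

**Theorem 5.** Suppose the target has a positive margin and no ties.

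1. For every $\varepsilon>0$, some successful, deterministic, time-invariant design has $\mathbf EC^T\le(\kappa+\varepsilon)R$ against all $R$-admissible players.
2. Every successful designer has $\mathbf EC^T\ge(\kappa-o(1))R$ against some $R$-admissible players.

*Proof.* For part 1, take sufficient prices with sum at most $\kappa+\varepsilon$, and use the corresponding game in every round. If $\delta>0$ is the smallest slack in (2), then $C^T+\delta D^T\le\sum_i\lambda_iR_i^T$.

For part 2, we may assume $\kappa>0$. We run an approachability argument [1] on the players' side, with exponential weights [3]. Fix $0<k<\kappa$ and $0<\varepsilon<\frac12$. Put $K=\sum_i|\mathcal A_i|$ and $\eta=\ln K/(\varepsilon R)$.

*The players.* In round $t$ they draw $a^t$ from a distribution $\mu^t$ and update

$$G_{i,b}^t=G_{i,b}^{t-1}+\mathbf E_{\mu^t}r_{i,b},\qquad G^0=0,$$

where $r$ and $c$ refer to the current game $\ell^t$. Let $\tau$ be the first round with $\max_{i,b} G_{i,b}^t\ge(1-\varepsilon)R$, or $T$ if there is none. For $t\le\tau$, they take $\mu^t$ from Lemma 4 with weights $\nu_{i,b}^t\propto\exp(\eta G_{i,b}^{t-1})$. For $t>\tau$, they play a mixed Nash equilibrium of $\ell^t$, so no coordinate of $G$ increases.

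*Admissibility.* Every coordinate of $G^T$ is at most $(1-\varepsilon)R+1$. The realized sum $\sum_t r_{i,b}(a^t)$ differs from $G_{i,b}^T$ by a martingale. Its conditional variance in round $t$ is at most

$$\mathbf E_{\mu^t}\big(r_{i,b}-r_{i,b}(a^\dagger)\big)^2\le4\mu^t(a\ne a^\dagger).$$

Therefore

$$\mathbf ER_i^T\le(1-\varepsilon)R+1+2K\sqrt{\mathbf ED^T}.$$

This is $O(T^\alpha)$ because $D^T\le T$. Success then gives $\mathbf ED^T=o(T)$. Substituting this back gives $\mathbf ER_i^T\le R$ for large $T$.

*Cost.* It suffices to consider horizons with $\mathbf EC^T\le kR$. The second inequality in (3) gives $\theta\,\mathbf E\tau\le\mathbf EC^T+\mathbf ED^T=o(T)$. Thus $\Pr(\tau<T)\to1$. Also $\eta\,\mathbf E\tau=o(T/R)=o(R)$.

Since $|r_{i,b}|\le1$, Hoeffding's lemma applied to the increments of $\ln\sum_{i,b}e^{\eta G^t_{i,b}}$ gives

$$\max_{i,b}G_{i,b}^\tau\le\frac1k\sum_{t\le\tau}\sum_{i,b}\nu_{i,b}^t\mathbf E_{\mu^t}r_{i,b}+\frac{\ln K}\eta+\frac{\eta\tau}2.$$

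On the event $\tau<T$, the first inequality in (3) now yields

$$\sum_{t\le\tau}\mathbf E_{\mu^t}c\ge k\big((1-2\varepsilon)R-\eta\tau/2\big).$$

The left side is always nonnegative, and its expectation is at most $\mathbf EC^T$. Hence $\mathbf EC^T\ge k(1-2\varepsilon-o(1))R$. Let $k\uparrow\kappa$ and $\varepsilon\downarrow0$. ∎

We now solve the program in the worst case.

**Theorem 6.** Among $M$-player games whose target has margin $\rho$, the largest value of $\kappa$ is exactly $M\lambda^*$. The weakest-link game attains it.

*Proof.* We already have $\kappa\le M\lambda^*$. Take sufficient prices for the weakest-link game, with witness $\ell$. For $j\notin S$, write $v_j(S)=1-\ell_j(S)\ge0$. In particular, $v_j(\emptyset)=\rho$.

At $S=\{i\}$, condition (2) gives $\ell_i(S)\le c(S)<\lambda_ig_i(S)\le\lambda_i\ell_i(S)$. So every $\lambda_i>1$.

Let $S\ne\emptyset$. The cost $c(S)$ is the $p$-norm of the numbers $\ell_i(S)$ for $i\in S$ and $v_j(S)$ for $j\notin S$. For $i\in S$, we have $g_i(S)+1-\ell_i(S)=v_i(S\setminus i)$. The triangle inequality, (2) and $\lambda_i>1$ give

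$$\Big(|S|+\sum_{j\notin S}v_j(S)^p\Big)^{1/p}\le c(S)+\sum_{i\in S}\big(1-\ell_i(S)\big)<\sum_{i\in S}\lambda_iv_i(S\setminus i).$$

By Hölder's inequality,

$$|S|+\sum_{j\notin S}v_j(S)^p<|S|^{p-1}\sum_{i\in S}\lambda_i^p\,v_i(S\setminus i)^p. \tag{4}$$

Define weights

$$\pi(S)=(|S|!)^{1-p}\prod_{i\in S}\lambda_i^{-p}.$$

They satisfy $\pi(\emptyset)=1$ and $\pi(S)|S|^{p-1}\lambda_i^p=\pi(S\setminus i)$ for $i\in S$. Multiply (4) by $\pi(S)$ and sum over nonempty $S$. Each term $\pi(Q)v_j(Q)^p$ with $Q\ne\emptyset$ and $j\notin Q$ appears once on each side and cancels. What remains is

$$\sum_S|S|\,\pi(S)<\sum_iv_i(\emptyset)^p=M\rho^p.$$

The left side is symmetric in the prices. It is also convex, since $\prod_{i\in S}\lambda_i^{-p}$ is the exponential of a convex function. Replacing all prices by their mean $\bar\lambda$ therefore cannot increase it. So $\Phi(\bar\lambda)<M\rho^p$, which means $\bar\lambda>\lambda^*$. ∎

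The weakest-link target is interior and has no ties. By Theorems 3, 5 and 6, the minimax cost against admissible players is $(M\lambda^*+o(1))R$, and Algorithm 1 achieves it. By Lemma 1, the leading term for large $M$ does not depend on the margin.

### 4.3 Independent Bandit Learners

The players in Theorem 5 see the redesigned game and coordinate. We now show that, in the worst case, these abilities are worth at most a constant factor.

We use two-armed EXP3.P [2, Chapter 3]. With parameters depending only on $T$, against any adaptive adversary and for every $\delta\in(0,1)$, its regret is at most

$$5.15\sqrt{2T\ln2}+\sqrt{2T/\ln2}\,\ln(1/\delta)$$

with probability at least $1-\delta$. By integration, the positive part of its regret has expectation at most $8\sqrt T$. The same bound holds at any stopping time of the interaction, because an adversary can set all later losses to zero.

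The following learner adds occasional deviations to EXP3.P. She stops adding them when she estimates that they have used half her regret allowance.

> **Algorithm 2 (Trembling Learner).**
> **Input:** $q\in(0,\frac12]$ and $R\ge40\sqrt T$. Start with $Z=0$. The learner is *active* while $Z<R/2$. In each round:
> 1. Draw $b\in\{0,1\}$ from EXP3.P.
> 2. If active, draw an independent $\xi\sim\mathrm{Bernoulli}(q)$. Otherwise set $\xi=0$.
> 3. Play $\max\{b,\xi\}$, observe the loss $y$, and report $y$ to EXP3.P as the loss of $b$.
> 4. If active and $b=0$, add $\frac{\xi-q}{1-q}\,y$ to $Z$.

**Lemma 7.** Algorithm 2 has expected regret at most $R$ against every adaptive adversary. Over her active rounds, the learner's expected regret relative to action $1$ is at most $8\sqrt T$.

**Lemma 8.** Let independent copies of Algorithm 2 face any designer in the weakest-link game, with $0\le\rho\le\frac12$. Let $\tau$ be the number of rounds that begin with more than $M/2$ active players, and put $\zeta=e^{(1-qM)/4}$. If $\mathbf E\tau\le T/2$, then

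$$\frac{MR}{10}\le\frac{2qM}m\,\mathbf EC^T+\rho\zeta\min\{\mathbf EC^T,\mathbf ED^T\}. \tag{5}$$

The two terms in (5) correspond to the subsidies and the fines of the introduction.

**Theorem 9.** Let $R\ge40\sqrt T$ and $0<\rho\le\frac12$. Suppose a designer for the weakest-link game guarantees $\mathbf ED^T\le\frac14\min\{1,\rho m\}\,T$ against all $R$-bandit learners.

1. Some $R$-bandit learners force $\mathbf EC^T\ge\lambda^*MR/280$.
2. Suppose the designer also guarantees $\mathbf ED^T\le e^xMR/\rho$, where $x\ge1$. Then some $R$-bandit learners force $\mathbf EC^T\ge mMR/(5000x)$.

*Proof.* Under Algorithm 2, each of the first $\tau$ rounds is off target with conditional probability at least $\max\{q,1-e^{-qM/2}\}$. Hence

$$\mathbf ED^T\ge\max\{q,\,1-e^{-qM/2}\}\,\mathbf E\tau. \tag{6}$$

For part 1, put $z=\rho m$, $h=\ln(1+z)$ and $q=\min\{\frac12,4h/M\}$. Since $1-e^{-2h}\ge z/(1+z)$, the coefficient in (6) is at least $\frac12\min\{1,z\}$. So $\mathbf E\tau\le T/2$, and (5) applies.

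The first coefficient in (5) is at most $8h/m$. For the second there are two cases.

- If $q=4h/M$, then $m\rho\zeta=e^{1/4}z/(1+z)\le1.3h$.
- Otherwise $z\le M/2\le4h$, so $m\rho\zeta\le e^{1/4}z\le6h$.

Thus $\mathbf EC^T\ge mMR/(140h)$. By Lemma 1, this is at least $\lambda^*MR/280$.

For part 2, suppose first that $q=17x/M$ is at most $\frac12$, and use this $q$. Again (6) gives $\mathbf E\tau\le T/2$. Moreover,

$$\rho\zeta\,\mathbf ED^T\le e^{(1-13x)/4}MR\le e^{-3}MR\le MR/20 .$$

Now (5) gives $\mathbf EC^T\ge mMR/(680x)$. If instead $17x/M>\frac12$, then $m/x<34$, and the claim follows from part 1 and $\lambda^*\ge2$. ∎

**Corollary 10.** Let $R\ge40\sqrt T$, and let $T/R$ be large enough in terms of the other parameters. Consider designers that keep $\mathbf ED^T\le\frac14\min\{1,\rho m\}T$ against $R$-bandit learners. Their minimax cost over targets with margin $\rho$ is

$$\Theta\!\left(\frac{M^{1+1/p}R}{\ln(1+\rho M^{1/p})}\right).$$

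If $\mathbf ED^T\le e^xMR/\rho$ is also required, with $x\ge1$, the denominator becomes $\min\{x,\ln(1+\rho M^{1/p})\}$. The implied constants are absolute.

*Proof.* Use Theorem 3 with $\lambda=\lambda^*$ and $\lambda=\max\{\lambda^*,m/x\}$, respectively. Theorem 9 gives the lower bounds, and Lemma 1 gives the stated form. ∎

So for fixed $\rho$, the cost bound of [5] has the optimal order among designs with $O(MR)$ off-target rounds. The logarithmic saving requires tolerating more such rounds.

### 4.4 Boundary Targets

Without a margin, the bound stated in [5] is $O(M^{1+1/p}\sqrt{RT})$. Algorithm 1 improves it by paying for a small margin in every target round.

**Theorem 11.** Fix $M$ and $p$, let $40\sqrt T\le R=o(T)$, and put $V=\sqrt{M^{1+1/p}RT}$.

1. For every game and target, Algorithm 1 with $\rho=\sqrt{MR/(mT)}$ and $\lambda=\lambda^*$ has $\mathbf EC^T\le(2+o(1))V$ and $\mathbf ED^T\le(1+o(1))V$ against $R$-admissible players.
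2. Consider the weakest-link game with $\rho=0$. If a designer guarantees $\mathbf ED^T=o(T)$ against $R$-bandit learners, then some such learners force $\mathbf EC^T\ge V/20$ for large $T$.

*Proof.* For part 1, Lemma 2 gives $\mathbf ED^T\le\lambda^*MR$ and $\mathbf EC^T\le\rho mT+\lambda^*MR$. Here $\rho mT=V$. By Lemma 1, $\lambda^*MR\le V+mMR=(1+o(1))V$.

For part 2, use Algorithm 2 with $q=V/(MT)$, which tends to zero. If $\mathbf E\tau\le T/2$, then (5) gives $\mathbf EC^T\ge mR/(20q)=V/20$.

Suppose instead that $\mathbf E\tau>T/2$. We may assume $\mathbf EC^T\le V=o(T)$. Let $\tau_i$ count the active rounds of player $i$, so that $\sum_i\mathbf E\tau_i\ge MT/4$. Let $S^t$ be the profile played in round $t$, and put

$$Y_i=\mathbf E\sum_{t\le\tau_i}\mathbf 1[S^t=\emptyset]\,\ell_i^t(\{i\}).$$

Her regret relative to action $1$ is at least $1-c(\emptyset)-\ell_i^t(\{i\})$ in a target round, and at least $-1$ in any other round. Lemma 7 therefore gives

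$$Y_i\ge\mathbf E\tau_i-2\mathbf ED^T-\mathbf EC^T-8\sqrt T=\mathbf E\tau_i-o(T).$$

Condition on the past, on $\ell^t$ and on the EXP3.P draws of round $t$. For active $i$, the profile $\{i\}$ is at least $q$ times as likely as $\emptyset$, and it costs at least $\ell_i^t(\{i\})$. Hence $\mathbf EC^T\ge q\sum_iY_i\ge(\frac14-o(1))V$. ∎

## 5 Examples

### 5.1 The Weakest-Link Game

Take $p=1$ and $\rho=\frac12$. The table shows cost divided by $MR$. The second row is the rounded solution of (1).

| $M$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Bound of [5], $M^2/((M-1)\rho)$ | 8 | 22 | 202 | 2002 |
| Optimal constant $\lambda^*$ | 2.7 | 6.8 | 34 | 213 |

### 5.2 The Volunteer's Dilemma

In the running example of [5], a volunteer has loss $0$. A non-volunteer has loss $-1$ if someone volunteers and $10$ otherwise. The target is that all $M\ge2$ players volunteer. Since $\kappa$ is unchanged by rescaling the loss range, we work in $[-1,10]$.

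Give every non-volunteer the loss $10$. A profile with $s$ deviators then has $c\le11s$ and $\sum_ig_i=10s$, so $\kappa\le1.1M$. Conversely, if a lone deviator $i$ is given the loss $y\in[-1,10]$, then (2) requires $y+1<\lambda_iy$, so $\lambda_i>1.1$.

By Theorem 5, the optimal cost is $(1.1M+o(1))R$ for every $p$. It is linear in $M$ because a volunteer's loss stays well below the largest allowed loss whatever the others do, so fines alone suffice.

## 6 Conclusion and Future Work

For a fixed margin, redesigning a game with $M$ no-regret players costs order $M^{1+1/p}R/\ln M$ in the worst case. The optimal design has a dominance gap that shrinks with the number of deviators, and the weakest-link game is a hardest instance.

Two questions remain open. The exact constant for independent bandit learners may be smaller than $M\lambda^*$; we have determined it only within an absolute factor. Also, unlike the interior design of [5], the graded design need not preserve the zero-sum property, and the optimal constant under that constraint is unknown.

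## Appendix: Proofs of the Lemmas

We use one estimate twice. For any $\lambda>0$ and $x=m/\lambda$, the bound $\binom Ms\le M^s/s!$ gives

$$\Phi(\lambda)\le\sum_{s\ge1}s\Big(\frac{x^s}{s!}\Big)^p\le\Big(\sum_{s\ge1}\frac{sx^s}{s!}\Big)^p=(xe^x)^p. \tag{7}$$

**Proof of Lemma 1.** Put $x=m/\lambda^*$ and $z=\rho m$, so that $\Phi(\lambda^*)=z^p$. The first term of $\Phi$ and (7) give

$$x\le z\le xe^x.$$

The left inequality says $\lambda^*\ge1/\rho$. If $x<1$, then $xe^x\le x/(1-x)$, so $x\ge z/(1+z)$. The same conclusion is trivial if $x\ge1$. This proves $\lambda^*\le1/\rho+m$. Next, $xe^x\le e^{2x}-1$ gives $x\ge\frac12\ln(1+z)$.

We now bound $x$ from above. If $x\le e$, then $x\le3\ln(1+x)\le3\ln(1+z)$. If $x>e$, take $s=\lfloor x/e\rfloor$, which lies in $[1,M]$. Since $\binom Ms\ge(M/s)^s$ and $s!\le s^s$, the $s$th term of $\Phi$ is at least $(x/s)^{ps}\ge e^{ps}$. Thus $s\le\ln z$, and $x\le2es\le6\ln(1+z)$.

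Finally, fix $p,\rho$ and let $M\to\infty$, so that $x=\Theta(\ln M)$. From $z\le xe^x$ we get $x\ge(1-o(1))\ln m$. For $s=\lfloor x\rfloor$, we have $\binom Ms=(1-o(1))M^s/s!$. The $s$th term of $\Phi$ and Stirling's formula give

$$z\ge(1-o(1))\,x^s/s!=e^{(1-o(1))x}.$$

Hence $x\sim\ln m=(\ln M)/p$. ∎

**Proof of Lemma 2.** Put $\pi_s=\binom Ms(s!)^{1-p}\lambda^{-ps}$. Then $\pi_{s+1}\lambda^p(s+1)^p=(M-s)\pi_s$. Multiply the identity

$$(\lambda s)^pu_s^p=s+(M-s)u_{s+1}^p$$

by $\pi_s$ and sum over $s$. The sum telescopes to $Mu_1^p=\Phi(\lambda)$. Since $\lambda\ge\lambda^*$, this gives $u_1\le\rho$. By (7), it also gives $u_1\le e^{m/\lambda}/\lambda$. These are the two bounds on $\beta$.

The same identity reads $u_s^p=\lambda^{-p}\big(s^{1-p}+(M-s)s^{-p}u_{s+1}^p\big)$. Both coefficients are nonincreasing in $s$. Backward induction from $u_M>u_{M+1}=0$ proves property 1.

If $i$ deviates at $a$, her loss is $1$. Switching to her target action would give her a loss of at most $1-w_{s(a)}$. This is property 2.

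At a profile with $s$ deviators, a non-deviator's loss changes by at most $w_{s+1}$. It is unchanged if it was at most $1-w_{s+1}$. The case $s=0$ is property 3. For $s\ge1$,

$$\max\{c(a)^p,\beta^p\}\le\beta^ps+(M-s)w_{s+1}^p=(\lambda sw_s)^p.$$

Property 2 gives $sw_s\le\sum_ig_i(a)$, which proves property 4. ∎

**Proof of Lemma 4.** For $b\ne a_i^\dagger$, put $\gamma_{i,b}=\ell_i(b,a_{-i}^\dagger)-\ell_i(a^\dagger)=-r_{i,b}(a^\dagger)$. Let $\gamma_0\in(0,1]$ be the smallest absolute value of these gaps in the original game. Set $\theta=\gamma_0/(4(1+k))$. At least one of the following cases holds.

*Case 1: some $\gamma_{i,b}\le-2\theta$.* Let $\mu$ be a mixed Nash equilibrium of $\ell$. All its expected regrets are nonpositive, so the first inequality in (3) holds. With $d=\mu(a\ne a^\dagger)$, we have $0\ge\mathbf E_\mu r_{i,b}\ge2\theta(1-d)-d$. Hence $d\ge\theta$.

*Case 2: every $\gamma_{i,b}\ge2\theta$.* The prices $\lambda_i=\nu_{i,a_i^\dagger}$ sum to less than $\kappa$, so they are not sufficient. Consider the game obtained from $\ell$ by resetting its target entry to $\ell^o(a^\dagger)$. This game violates (2) at some $a\ne a^\dagger$. The reset changes each $g_i(a)$ by at most $c(a^\dagger)$, so in $\ell$ itself

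$$\sum_i\lambda_ig_i(a)\le c(a)+k\,c(a^\dagger).$$

Let $\mu$ put mass $\theta$ on $a$ and the rest on $a^\dagger$. The second inequality in (3) is immediate. For $b\ne a_i^\dagger$, we have $\mathbf E_\mu r_{i,b}\le\theta-2\theta(1-\theta)\le0$. Since $\theta k\le1-\theta$,

$$\sum_{i,b}\nu_{i,b}\mathbf E_\mu r_{i,b}\le\theta c(a)+\theta k\,c(a^\dagger)\le\mathbf E_\mu c.$$

*Case 3: some $|\gamma_{i,b}|<2\theta$.* Let $\sigma$ be the product distribution in which each player $j$ chooses her action in proportion to $\nu_{j,\cdot}$. Then $\sum_{b'}\nu_{j,b'}\mathbf E_\sigma r_{j,b'}=0$ for every $j$, so $\sigma$ satisfies the first inequality in (3). If it also satisfies the second, we are done.

Otherwise $\sigma(a^\dagger)>1-\theta$ and $c(a^\dagger)<2\theta$. In particular, the weights on non-target actions sum to at most $k\theta$. Let $a=(b,a_{-i}^\dagger)$. The gap $\gamma_{i,b}$ differs from its original value by at most $c(a)+c(a^\dagger)$, so

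$$c(a)\ge\gamma_0-4\theta=4k\theta.$$

Also $g_i(a)<2\theta$, and $g_j(a)=0$ for $j\ne i$. The weighted regret at $a$ is therefore at most $3k\theta$. The point mass at $a$ satisfies (3). ∎

**Proof of Lemma 7.** Let $y_0,y_1$ be the losses of the two actions in a round, and put $\Delta=y_1-y_0$. We omit the round index. The internal copy of EXP3.P faces the loss vector $(y_\xi,y_1)$, which is independent of its current draw given the past. Its guarantee therefore applies.

Its regret relative to arm $1$ equals the learner's regret relative to action $1$. This proves the second claim.

Its regret relative to arm $0$ is $\sum_t b(1-\xi)\Delta$. The learner's regret relative to action $0$ is this sum plus $\sum_t\xi\Delta$. So her expected regret is at most $8\sqrt T+\mathbf E\big(\sum_t\xi\Delta\big)^+$.

Only active rounds contribute to $\sum_t\xi\Delta$. In such a round, checking $b=0$ and $b=1$ gives

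$$\xi\Delta=(\text{increment of }Z)+\frac q{1-q}\,b(1-\xi)\Delta+\frac{\xi-q}{1-q}\,(by_1-y_0).$$

Sum over the active rounds.

- The first sum is at most $R/2+1$.
- The second is $q/(1-q)\le1$ times a regret of EXP3.P at a stopping time. Its positive part has expectation at most $8\sqrt T$.
- The third is a martingale with increments in $[-1,1]$. Its expected absolute value is at most $\sqrt T$.

The expected regret is thus at most $R/2+1+17\sqrt T\le R$. ∎

**Proof of Lemma 8.** Fix a round that begins with $n>M/2$ active players. Condition on the past, on the current game $\ell$, and on all the draws $b_i$. Write $\mathbf E_t$ and $\Pr_t$ for this conditioning. Only the coins $\xi_i$ remain random. Let $S$ be the set of deviators.

Let $d_i$ be the conditional mean of the increment of $Z_i$, and put $J=\{i:d_i>0\}$. Each $i\in J$ is active and has $b_i=0$. She belongs to $S$ with probability $q$, independently of $S\setminus i$, and

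$$d_i=q\,\mathbf E_t\big[\ell_i(S\cup i)-\ell_i(S\setminus i)\big].$$

Put $e_i=|\ell_i-\ell_i^o|$. For $i\notin Q$, we have $\ell_i(Q)\ge1-\rho\mathbf 1[Q=\emptyset]-e_i(Q)$. Hence

$$\sum_{i\in J}d_i\le\frac q{1-q}\,\mathbf E_t\sum_{i\in J\setminus S}e_i(S)+\rho P_1-F, \tag{8}$$

where

$$P_1=\sum_{i\in J}\Pr\nolimits_t(S=\{i\}),\qquad F=\mathbf E_t\sum_{i\in J\cap S}\big(1-\ell_i(S)\big)\ge0.$$

By Hölder's inequality, the first term in (8) is at most $(2qM/m)\,\mathbf E_tc$.

Let $P=\Pr_t(S\cap J\ne\emptyset)$. The arithmetic–geometric mean inequality and $|J|\le n$ give

$$P=q\sum_{j=0}^{|J|-1}(1-q)^j\ge|J|\,q\,(1-q)^{(n-1)/2}.$$

On the other hand, $P_1\le|J|\,q\,(1-q)^{n-1}$. Thus $P_1\le(1-q)^{(n-1)/2}P\le\zeta P$.

Every deviator has $\ell_i(S)\le c(S)$, so $F\ge P-\mathbf E_tc$. Since $\rho\zeta\le1$,

$$\rho P_1-F\le\rho\zeta\,(P-F)\le\rho\zeta\min\{\mathbf E_tc,\ \Pr\nolimits_t(S\ne\emptyset)\}.$$

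Summing (8) over $t\le\tau$ shows that $\mathbf E\sum_{t\le\tau}\sum_id_i^+$ is at most the right side of (5).

Let $Z_i^\tau$ be the counter after round $\tau$. It is the sum of its conditional means and a martingale whose conditional variances are at most $1$. Therefore

$$\mathbf E\sum_i(Z_i^\tau)^+\le\mathbf E\sum_{t\le\tau}\sum_id_i^++M\sqrt T.$$

By Markov's inequality, $\Pr(\tau<T)\ge\frac12$. On that event, at least $M/2$ counters have reached $R/2$, so the left side is at least $MR/8$. Finally, $M\sqrt T\le MR/40$ and $\frac18-\frac1{40}=\frac1{10}$. This proves (5). ∎
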